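\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{standassumption}{Standing Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\ii}{\mathrm{i}}
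\newcommand{\lsym}{\lambda_{\mathrm{sym}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Exact Threshold for Clustered Equilibria in Directed Multi-Agent Systems with Nonlinear Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study agents that average a common non-decreasing, $K$-Lipschitz signal of their neighbors' states. On connected undirected graphs, Couthures et al.\ proved that all equilibria are synchronized, for every such signal, exactly when $K\lambda_{N-1}<1$, where $\lambda_{N-1}$ is the second-largest eigenvalue of the averaging matrix. We remove the symmetry assumption. On any weighted directed graph the exact condition is $K\gamma<1$, where $\gamma$ is a max-min quantity of Collatz--Wielandt type. For strongly connected graphs we bound $\gamma$ through one symmetric eigenvalue problem for the inverse Laplacian. This bound is exact on undirected graphs and on explicit directed families, and it is never worse than the bound obtained by symmetrizing the graph. A frequency-domain version of the test makes every trajectory converge to consensus. For normal networks with a small spectral gap, it locates the critical Lipschitz constant for global convergence up to an error quadratic in the gap. Finally, we show that it is NP-hard to distinguish directed graphs on which no non-decreasing signal has a clustered equilibrium from those on which a signal of slope barely above one has a stable one.
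\end{abstract}

\section{Introduction}\label{sec:intro}

Linear averaging brings every strongly connected network to consensus, whether or not its links are reciprocal \cite{OSM}. This is no longer true when agents observe only a nonlinear signal of one another's states. A steep signal can sustain disagreement even if all interactions are cooperative, and saturating signals are now common in models of collective decision-making \cite{Gray,Biz}. One then wants to know how steep the signal may be before a given network admits clustered equilibria.

For reciprocal interactions the answer is spectral. Fontan and Altafini \cite{FA} identified the role of the second eigenvalue for symmetrizable networks with odd sigmoidal signals, which may differ between agents. Building on \cite{C25a}, Couthures, Bainier, Varma, Lasaulce and Mor\u{a}rescu \cite{C25} treated all common non-decreasing $K$-Lipschitz signals on connected undirected graphs. Their main theorem \cite[Theorem~3]{C25} states that $K\lambda_{N-1}<1$ excludes non-synchronized equilibria, and they show that the condition cannot be weakened. It has since been applied to community detection \cite{C26}, where the analysis again assumes symmetry. Contraction theory gives other sufficient conditions for non-diffusive couplings \cite{NA}.

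Influence, however, is often one-sided. The proofs in \cite{FA,C25} rest on Ostrowski's theorem for symmetric matrices, and the obstacle is more than technical. On directed graphs, replacing $\lambda_{N-1}$ by the largest real part or the largest modulus of a nontrivial eigenvalue gives a condition that is neither necessary nor sufficient (Examples~\ref{ex:ring} and~\ref{ex:three}).

This paper extends the sharp threshold to directed graphs. Its contributions are the following.
\begin{itemize}
\item \emph{Exact Threshold:} On every weighted directed graph, all equilibria are synchronized for every admissible signal if and only if $K\gamma<1$, where $\gamma$ is defined in \eqref{eq:gamma} (Theorem~\ref{thm:exact}).
\item \emph{Computable Test:} On strongly connected graphs $\gamma\le\nu$, where $\nu$ comes from the symmetric part of the inverse Laplacian (Theorem~\ref{thm:nu}). For undirected graphs $\gamma=\nu=\lambda_{N-1}$, so the theorem of \cite{C25} and its sharpness are special cases. The test is also exact on directed rings of identical communities, for which symmetrization gives an asymptotically trivial bound.
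\item \emph{Convergence of All Trajectories:} On strongly connected graphs, a frequency-domain form of the test gives convergence to consensus from every initial state, with no smoothness or strict monotonicity of the signal (Theorem~\ref{thm:global}). For normal networks it is asymptotically sharp as the spectral gap closes.
\item \emph{Intractability:} For each fixed rational $K>1$, deciding whether $K\gamma<1$ is coNP-complete. Approximating $1-\gamma$ within a factor $N^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon\in(0,1)$ (Theorem~\ref{thm:hard}). Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time test is exact on all directed graphs.
\end{itemize}

Several of our tools are classical. The definition of $\gamma$ imitates the Collatz--Wielandt formula \cite{HJ}. Rearrangement inequalities were applied to stability by Willems and Brockett \cite{WB}, and they underlie multiplier methods for monotone and repeated nonlinearities \cite{ZF,DAmato}. Our step is to use the network's own averaging dynamics as the multiplier. The hardness proof borrows the encoding of MAX-CUT by uncertain gains from \cite{PR,Coxson}, and the doubling of a signed network from \cite{Hendrickx}.

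Section~\ref{sec:model} presents the model, and Section~\ref{sec:tools} collects two tools. Section~\ref{sec:exact} proves the exact threshold, which Section~\ref{sec:nu} evaluates. Section~\ref{sec:global} treats trajectories, Section~\ref{sec:hard} treats complexity, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation.} The all-ones vector is $\one$, and its multiples are called constant. For $\bx\in\R^N$, $\osc(\bx)=\max_ix_i-\min_ix_i$. Vector inequalities are componentwise. We write $\sat(\xi)=\max(-1,\min(1,\xi))$, and $\rho(\bQ)$ for the spectral radius of $\bQ$.

\section{A Framework for Nonlinear Consensus on Directed Networks}\label{sec:model}

\subsection{Directed Graph and Averaging Matrix}

There are $N\ge2$ agents. Agent $i$ gives weight $a_{ij}$ to agent $j$. When $a_{ij}>0$, the graph $\Gcal$ has an arc from $i$ to $j$, and we say that $i$ listens to $j$.

\begin{standassumption}
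The weights are constant and nonnegative, and $d_i:=\sum_ja_{ij}>0$ for all $i$. Self-loops are allowed.
\end{standassumption}

The averaging matrix $\bP$ has entries $p_{ij}=a_{ij}/d_i$ and is row-stochastic.

The following objects are used only when $\Gcal$ is strongly connected. By the Perron--Frobenius theorem \cite{HJ}, the eigenvalue $1$ is then simple, and there is a unique positive probability vector $\bm\pi$ with $\bm\pi^\top\bP=\bm\pi^\top$. We equip $\mathbb C^N$ with
\[
\langle\bu,\bv\rangle=\sum_i\pi_i\overline{u_i}v_i,\qquad \|\bu\|^2=\langle\bu,\bu\rangle .
\]
Jensen's inequality gives $\|\bP\bu\|\le\|\bu\|$. The disagreement subspace $\Hcal=\{\bu:\bm\pi^\top\bu=0\}$ is invariant under $\bP$ and under its adjoint $\bP^*$. The eigenvalues $\lambda_1,\dots,\lambda_{N-1}$ of $\bP$ on $\Hcal$ are called \emph{nontrivial}. They satisfy $|\lambda_k|\le1$ and $\re\lambda_k<1$.

A strongly connected network is \emph{normal} if $\bP\bP^*=\bP^*\bP$, as holds for circulant graphs. It is \emph{reversible} if $\bP=\bP^*$, as holds for undirected graphs. In the reversible case we order the eigenvalues increasingly.

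\subsection{Dynamics and Admissible Signals}

As in \cite{C25}, the state $\bx\in\Xcal:=[-1,1]^N$ follows
\begin{equation}\label{eq:dyn}
\dot\bx=\bP\bs(\bx)-\bx,
\end{equation}
where $\bs(\bx)=(s(x_1),\dots,s(x_N))^\top$.

\begin{standassumption}
A constant $K>0$ is given, and the signal $s:[-1,1]\to[-1,1]$ is non-decreasing and $K$-Lipschitz. Such a signal is called \emph{admissible}.
\end{standassumption}

Equilibria are the solutions of
\begin{equation}\label{eq:eq}
\bx=\bP\bs(\bx).
\end{equation}
We keep the terminology of \cite{C25}. An equilibrium in $\Scal:=\mathrm{Span}(\one)\cap\Xcal$ is a \emph{Fully Synchronized Equilibrium} (FSE). These are the points $c\one$ with $s(c)=c$. Any other equilibrium is a \emph{Non-Fully Synchronized Equilibrium} (NFSE), also called clustered.

\section{Qualitative Tools: Invariance and Rearrangement}\label{sec:tools}

The invariant hypercubes of \cite[Proposition~2]{C25} do not depend on symmetry. They also prevent a trajectory from drifting along a segment of FSE.

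\begin{lemma}\label{lem:inv}
If $a\le b$, $s(a)\ge a$ and $s(b)\le b$, then $[a,b]^N$ is forward invariant. In particular, so is $\Xcal$. A trajectory whose limit points are all FSE converges to one of them.
\end{lemma}

\begin{proof}
The map $\bx\mapsto\bP\bs(\bx)$ sends $[a,b]^N$ into itself. Hence $\dot x_i\ge0$ on the face $x_i=a$ and $\dot x_i\le0$ on the face $x_i=b$. Invariance follows from Nagumo's theorem \cite{Blanchini}.

A limit set is compact and connected. If it consists of FSE, it equals $\{c\one:c\in[a,b]\}$ with $s(c)=c$ on $[a,b]$. Suppose $a<b$, and take $a<a'<b'<b$. The trajectory enters the invariant set $[a',b']^N$, so $a\one$ is not a limit point. This is a contradiction.
\end{proof}

\begin{definition}
Vectors $\by,\bz\in\R^N$ are \emph{similarly ordered} if $(y_i-y_j)(z_i-z_j)\ge0$ for all $i,j$.
\end{definition}

Equivalently, some labeling of the agents makes both vectors non-increasing, namely the one that sorts $\by+\bz$. The next lemma is a weighted form of the inequality in \cite{WB}.

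\begin{lemma}[Rearrangement]\label{lem:rearr}
Let $\Gcal$ be strongly connected. If $\by$ and $\bz$ are similarly ordered, then $\langle\bz,(\bI-\bP)\by\rangle\ge0$.
\end{lemma}

\begin{proof}
Label the agents so that both vectors are non-increasing, and let $\bm\chi_k$ be the indicator of $\{1,\dots,k\}$. Each of $\by,\bz$ is a constant vector plus a nonnegative combination of the $\bm\chi_k$. The bilinear form vanishes when either argument is constant. It therefore suffices to note that
\[
\langle\bm\chi_k,\bP\bm\chi_l\rangle\le\min\{\langle\bm\chi_k,\bP\one\rangle,\langle\one,\bP\bm\chi_l\rangle\}=\langle\bm\chi_k,\bm\chi_l\rangle .\qedhere
\]
\end{proof}

\section{An Exact Threshold on Every Directed Network}\label{sec:exact}

\subsection{The Order Gain}

At an equilibrium, averaging must preserve the ranking of the emitted signals, and it must retain at least a fraction $1/K$ of every gap between them. This suggests the following quantity.

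\begin{definition}
The \emph{order gain} of $\bP$ is
\begin{equation}\label{eq:gamma}
\gamma(\bP):=\sup_{\by\in\R^N\setminus\mathrm{Span}(\one)}\ \min_{i,j:\,y_i>y_j}\frac{(\bP\by)_i-(\bP\by)_j}{y_i-y_j}.
\end{equation}
We write $\gamma$ when the matrix is clear.
\end{definition}

\begin{lemma}\label{lem:gamma}
One has $-1\le\gamma\le1$. For $r\in\R$, $r\le\gamma$ if and only if there is a non-constant $\by$ such that $\by$ and $\bP\by-r\by$ are similarly ordered.
\end{lemma}

\begin{proof}
A coordinate vector gives $\gamma\ge-1$. Choosing $i,j$ where $\by$ is largest and smallest gives $\gamma\le1$, because $\osc(\bP\by)\le\osc(\by)$.

For fixed $\by$, the minimum in \eqref{eq:gamma} is at least $r$ exactly when $\by$ and $\bP\by-r\by$ are similarly ordered. It remains to show that the supremum is attained. Normalize a maximizing sequence so that each term has minimum $0$ and maximum $1$, and let $\by$ be a limit point. Being similarly ordered is a closed condition, so $\by$ and $\bP\by-\gamma\by$ are similarly ordered.
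\end{proof}

\subsection{Characterization of the Threshold}

An elementary interpolation argument identifies $\gamma$ as the threshold. The later sections are devoted to evaluating it.

\begin{theorem}[Exact Threshold]\label{thm:exact}
For any weighted directed graph, the following are equivalent:
\begin{enumerate}
\item[(i)] $K\gamma<1$.
\item[(ii)] For every admissible $s$, all equilibria of \eqref{eq:dyn} are FSE.
\item[(iii)] There is $C=C(\bP,K)$ such that, for every admissible $s$ and every $\bx\in\Xcal$,
\[
\osc(\bx)\le C\osc(\bP\bs(\bx)-\bx).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $s$ is admissible and $\by=\bs(\bx)$, then
\begin{equation}\label{eq:slope}
(y_i-y_j)^2\le K(x_i-x_j)(y_i-y_j)\quad\text{for all }i,j.
\end{equation}
Condition \eqref{eq:slope} says precisely that $\by$ and $\bx-\by/K$ are similarly ordered. It implies $|y_i-y_j|\le K|x_i-x_j|$.

(i)$\Rightarrow$(iii). The pairs $(\bx,\by)$ satisfying \eqref{eq:slope}, $\min_ix_i=\min_iy_i=0$ and $\max_ix_i=1$ form a compact set. Suppose $\osc(\bP\by-\bx)=0$ at one of them. Then $\by$ is non-constant, and $\by$ and $\bP\by-\by/K$ are similarly ordered. Lemma~\ref{lem:gamma} gives $\gamma\ge1/K$, contrary to (i). Hence $\osc(\bP\by-\bx)$ has a positive minimum $1/C$ on this set. This function is positively homogeneous and is unchanged when constants are added to $\bx$ or $\by$. Normalizing $(\bx,\bs(\bx))$, for non-constant $\bx$, proves (iii).

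(iii)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(i). Suppose $K\gamma\ge1$. By Lemma~\ref{lem:gamma} and scaling, there is a non-constant $\by\in\Xcal$ such that \eqref{eq:slope} holds with $\bx:=\bP\by\in\Xcal$. The assignment $x_i\mapsto y_i$ is then well defined, non-decreasing and $K$-Lipschitz. Interpolate linearly between the points $x_i$, and extend by constants outside their range. The resulting signal is admissible, and $\bx$ solves \eqref{eq:eq}. Since $\by$ is non-constant, so is $\bx$.
\end{proof}

\begin{remark}[Constant Inputs]
If a constant input $\bu$ is added to \eqref{eq:dyn}, then (iii) bounds every equilibrium in $\Xcal$ by $\osc(\bx)\le C\osc(\bu)$. This is a steady-state version, valid up to the exact threshold, of the finding in \cite{C25} that only the non-uniform part of an input limits cohesion.
\end{remark}

\subsection{Leaders and Followers}

The computation of $\gamma$ reduces to the strongly connected case. A \emph{closed class} is a strongly connected component whose agents listen to no one outside it.

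\begin{proposition}\label{prop:root}
Suppose that $\Gcal$ is not strongly connected. If it has two or more closed classes, then $\gamma(\bP)=1$. Otherwise, let $\bP_0$ and $\bQ$ be the principal submatrices of $\bP$ indexed by the closed class and by its complement. Then
\[
\gamma(\bP)=\max\{\gamma(\bP_0),\rho(\bQ)\},
\]
where $\gamma(\bP_0):=0$ if the closed class is a single agent.
\end{proposition}

\begin{proof}
With two closed classes, the probabilities that the Markov chain $\bP$ is absorbed in the first one form a non-constant vector fixed by $\bP$. Hence $\gamma(\bP)=1$.

Otherwise, let $m\ge0$ denote the stated maximum. A Perron eigenvector of $\bQ$, extended by zeros, is a non-constant eigenvector of $\bP$. Thus $\gamma(\bP)\ge\rho(\bQ)\ge0$. If $K\gamma(\bP_0)\ge1$, some admissible signal has an NFSE on the closed class. Brouwer's theorem, applied to the remaining coordinates, extends it to an NFSE of the network. By Theorem~\ref{thm:exact}, $Km\ge1$ therefore implies $K\gamma(\bP)\ge1$.

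If $Km<1$, every equilibrium takes a common value $c=s(c)$ on the closed class. The vector $\bv$ of deviations $|x_i-c|$ of the other agents satisfies $\bv\le K\bQ\bv$. Iterating gives $\bv=\bm0$, so $K\gamma(\bP)<1$. Since $K>0$ is arbitrary, $\gamma(\bP)=m$.
\end{proof}

\section{A Computable Test for Full Synchronization}\label{sec:nu}

\subsection{The Inverse Laplacian Bound}

A standard way to handle a directed graph is to symmetrize it \cite{OSM}. This leads to $\lsym$, the largest eigenvalue of $(\bP+\bP^*)/2$ on $\Hcal$. That matrix is stochastic and irreducible when $\Gcal$ is strongly connected, so $\lsym<1$.

We obtain a better bound by inverting the Laplacian before symmetrizing. Let $\bZ$ be the inverse of $\bI-\bP$ on $\Hcal$, and set
\begin{equation}\label{eq:nu}
\tau:=\max_{\bg\in\Hcal,\ \|\bg\|=1}\re\langle\bg,\bZ\bg\rangle,\qquad \nu:=1-\frac1\tau .
\end{equation}
Thus $\tau$ is the largest eigenvalue of $(\bZ+\bZ^*)/2$. For $\by=\bZ\bg$ one has $2\re\langle\bg,\by\rangle-\|\bg\|^2=\|\by\|^2-\|\bP\by\|^2\ge0$. Hence $\tau\ge1/2$ and $-1\le\nu<1$.

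\begin{theorem}[Computable Threshold]\label{thm:nu}
Let $\Gcal$ be strongly connected.
\begin{enumerate}
\item[(i)] One has $\gamma\le\nu\le\lsym$. In particular, if $K\nu<1$, all equilibria of \eqref{eq:dyn} are FSE.
\item[(ii)] Every real nontrivial eigenvalue is at most $\gamma$.
\item[(iii)] If the network is normal, then $\tau=\max_k\re\frac1{1-\lambda_k}$. If a real eigenvalue $\lambda$ attains this maximum, then $\gamma=\nu=\lambda$. In particular, $\gamma=\nu=\lambda_{N-1}$ for reversible networks.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:gamma}, some non-constant $\by$ is similarly ordered with $\bz:=\bP\by-\gamma\by$. After subtracting a constant we may assume $\by\in\Hcal$. Put $\bg:=(\bI-\bP)\by\ne\bm0$, so that $\by=\bZ\bg$ and $\bz=(1-\gamma)\by-\bg$. Lemma~\ref{lem:rearr} gives $\langle\bz,\bg\rangle\ge0$. Since $\gamma\le1$, it follows that
\[
\|\bg\|^2\le(1-\gamma)\langle\bZ\bg,\bg\rangle\le(1-\gamma)\tau\|\bg\|^2 .
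\]
Hence $\gamma\le\nu$.

Next, let $\bg$ be a maximizer in \eqref{eq:nu}, and put $\by=\bZ\bg$. Then $\tau\le\|\by\|$ by the Cauchy--Schwarz inequality, so
\[
\tau=\re\langle(\bI-\bP)\by,\by\rangle\ge(1-\lsym)\|\by\|^2\ge(1-\lsym)\tau^2 .
\]
This gives $\nu\le\lsym$.

(ii) Insert a real eigenvector from $\Hcal$ into \eqref{eq:gamma}.

(iii) In an orthonormal eigenbasis of $\Hcal$, $\bZ$ is diagonal with entries $1/(1-\lambda_k)$. This gives the formula for $\tau$. If a real $\lambda$ attains the maximum, then $\nu=\lambda$, and (i) and (ii) force $\gamma=\lambda$.
\end{proof}

\begin{remark}[Interpretation]
For a normal network and $K>1$, the condition $K\nu<1$ says that no nontrivial eigenvalue lies in the closed disk with diameter $[1/K,1]$. Symmetrization excludes the whole half-plane $\re\lambda\ge1/K$. The comparison $\nu\le\lsym$ is a form of the known fact that nonreversibility lowers the asymptotic variance of a Markov chain \cite{CH}.
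\end{remark}

\subsection{Why Eigenvalues Alone Do Not Give the Threshold}

\begin{example}[A Directed Ring of Communities]\label{ex:ring}
Let $\bQ$ be the averaging matrix of a reversible network with second-largest eigenvalue $\mu$. Place $n\ge2$ copies on a directed ring:
\[
\bP=\theta\,\bm C\otimes\bI+(1-\theta)\,\bI\otimes\bQ,\qquad0<\theta<1,
\]
where $\bm C$ is the cyclic shift of order $n$. We claim that
\begin{equation}\label{eq:ring}
\gamma=\nu=\max\{1-2\theta,\ \theta+(1-\theta)\mu\}.
\end{equation}

The network is normal. Its eigenvalues are $\lambda=\theta\zeta+(1-\theta)\mu'$, where $\zeta^n=1$ and $\mu'$ is an eigenvalue of $\bQ$. If $\mu'=1$ and $\zeta\ne1$, then $\re\frac1{1-\lambda}=\frac1{2\theta}$. If $\mu'\le\mu$, then
\[
\re\frac1{1-\lambda}\le\frac1{1-\re\lambda}\le\frac1{(1-\theta)(1-\mu)},
\]
with equality for $\zeta=1$ and $\mu'=\mu$. This gives $\nu$. The second entry in \eqref{eq:ring} is a real nontrivial eigenvalue. The first is the value of the minimum in \eqref{eq:gamma} at the indicator of one community. Hence $\gamma\ge\nu$, which proves the claim.

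For an unweighted ring of triangles, $\theta=1/3$ and $\mu=-1/2$. The exact condition is then $K<3$ for every $n$. By contrast, $\lsym$, $\max_k\re\lambda_k$ and $\max_k|\lambda_k|$ all tend to $1$ as $n\to\infty$.
\end{example}

\begin{example}[Clustering with Zero Eigenvalues]\label{ex:three}
The irreducible matrix
\[
\bP=\begin{pmatrix}1/2&0&1/2\\1/4&1/2&1/4\\0&1&0\end{pmatrix}
\]
is singular and has trace $1$, so both nontrivial eigenvalues vanish. Nevertheless, $(0,-1/2,-1)^\top$ is an NFSE for $s(\xi)=\sat(4\xi+1)$.

Here $\bm\pi=(1/4,1/2,1/4)^\top$. In the orthonormal basis $\bu=\sqrt2(1,0,-1)^\top$, $\bv=(1,-1,1)^\top$ of $\Hcal$, one has $\bP\bu=\bm0$ and $\bP\bv=\bu/\sqrt2$. Thus $\bZ=\bI+\bP$ and $1/\nu=1+2\sqrt2$. The critical constant $1/\gamma$ lies between $3.82$ and $4$.
\end{example}

\section{Global Convergence to Consensus}\label{sec:global}

We now pass from equilibria to trajectories. For smooth signals with positive slope, the exact threshold already governs almost all of them.

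\begin{corollary}\label{cor:ae}
Let $\Gcal$ be strongly connected and $K\gamma<1$. If $s$ is admissible and continuously differentiable with $s'>0$, then almost every initial state converges to an FSE.
\end{corollary}

\begin{proof}
We use a theorem of Hirsch \cite{Hirsch}. If a $C^1$ vector field on $\R^N$ has irreducible Jacobians with nonnegative off-diagonal entries, then almost every point with a bounded forward orbit has only equilibria as limit points. This applies to \eqref{eq:dyn} once $s$ is extended affinely beyond $\pm1$. Theorem~\ref{thm:exact} and Lemma~\ref{lem:inv} complete the proof.
\end{proof}

The exceptional trajectories can be periodic. To rule them out we test all frequencies. Since $\bP-\bI$ is Hurwitz on $\Hcal$, we may define there
\[
\bm G(\omega):=((1+\ii\omega)\bI-\bP)^{-1}\bP,
\]
and set
\begin{equation}\label{eq:h}
h:=\sup_{\omega\in\R}\ \max_{\bu\in\Hcal,\ \|\bu\|=1}\re\langle\bu,\bm G(\omega)\bu\rangle .
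\end{equation}
Then $0\le h<\infty$, because $\bm G$ is continuous and vanishes at infinity. As $\bm G(0)=\bZ-\bI$, the condition $K\nu<1$ is the zero-frequency part of the condition $(K-1)h<1$.

\begin{theorem}[Convergence of All Trajectories]\label{thm:global}
Let $\Gcal$ be strongly connected.
\begin{enumerate}
\item[(i)] If $(K-1)h<1$, then for every admissible $s$, every trajectory of \eqref{eq:dyn} converges to an FSE.
\item[(ii)] If $K\re\lambda_k\ge1$ for some $k$, then some admissible $s$ has a trajectory that stays at positive distance from $\Scal$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $K\le1$, replace it by a number slightly larger than $1$, which preserves the hypotheses. So let $r:=1/K\in(0,1)$.

\emph{Step 1: A convex function adapted to the signal.} The function $q(\xi):=\xi-rs(\xi)$ is non-decreasing. For $\eta\in\R$, define
\[
\varphi(\eta):=\sup\big(\{q(-1)\}\cup\{q(\xi):s(\xi)\le\eta\}\big)
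\]
and $\Phi(\eta):=\int_0^\eta\varphi$. Since $\varphi$ is bounded and non-decreasing, $\Phi$ is Lipschitz and convex. Moreover, $\varphi(\eta)\le q(\xi)$ for $\eta<s(\xi)$, and $\varphi(\eta)\ge q(\xi)$ for $\eta\ge s(\xi)$. Integrating between $\xi$ and $s(\xi)$ yields
\begin{equation}\label{eq:subgrad}
\Phi(s(\xi))-\Phi(\xi)\le q(\xi)(s(\xi)-\xi).
\end{equation}

\emph{Step 2: A dissipation inequality.} Along a trajectory, put $\by=\bs(\bx)$ and $\bg=\by-\bx$. As $\delta\downarrow0$,
\[
x_i(t+\delta)=(1-\delta)x_i(t)+\delta(\bP\by(t))_i+o(\delta).
\]
The function $t\mapsto\Phi(x_i(t))$ is Lipschitz. By convexity, its derivative is almost everywhere at most $\Phi((\bP\by)_i)-\Phi(x_i)$. Jensen's inequality and $\bm\pi^\top\bP=\bm\pi^\top$ give $\sum_i\pi_i\Phi((\bP\by)_i)\le\sum_i\pi_i\Phi(y_i)$. Using \eqref{eq:subgrad} and $q(x_i)=(1-r)x_i-rg_i$, we obtain
\[
\frac{d}{dt}\sum_i\pi_i\Phi(x_i)\le(1-r)\langle\bx,\bg\rangle-r\|\bg\|^2 .
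\]

Let $m=\bm\pi^\top\bx$, $\be=\bx-m\one$ and $\tilde\bg=\bg-(\bm\pi^\top\bg)\one$. From \eqref{eq:dyn},
\begin{equation}\label{eq:error}
\dot m=\bm\pi^\top\bg,\qquad\dot\be=(\bP-\bI)\be+\bP\tilde\bg .
\end{equation}
In particular, $\langle\bx,\bg\rangle=m\dot m+\langle\be,\tilde\bg\rangle$. The function $V(\bx):=\sum_i\pi_i\Phi(x_i)-(1-r)m^2/2$ is bounded on $\Xcal$ and satisfies
\begin{equation}\label{eq:diss}
\dot V\le(1-r)\langle\be,\tilde\bg\rangle-r\|\bg\|^2\quad\text{a.e.}
\end{equation}

\emph{Step 3: The frequency bound.} Fix $T>0$ and put $J^2:=\int_0^T\|\bg\|^2dt$. On $[0,T]$, write $\be=\be_0+\be_1$. Here $\be_0$ is the free response of \eqref{eq:error}, and $\be_1$ is the response from rest to the input $\tilde\bg$ truncated to $[0,T]$. The free response decays exponentially, so it has a finite norm $c$ in $L^2(0,\infty)$. The Fourier transform of $\be_1$ is $\bm G(\omega)$ times that of the truncated input. Parseval's identity, \eqref{eq:h} and $\|\tilde\bg\|\le\|\bg\|$ therefore give
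\[
\int_0^T\langle\be,\tilde\bg\rangle\,dt\le cJ+hJ^2 .
\]
Integrating \eqref{eq:diss}, we find
\[
r\big(1-(K-1)h\big)J^2\le cJ+2\max_{\Xcal}|V| .
\]
Thus $J$ is bounded independently of $T$.

The function $\bg$ is square integrable and Lipschitz in time, so $\bg(t)\to\bm0$. By \eqref{eq:error}, $\be(t)\to\bm0$ as well. Every limit point is therefore an FSE, and Lemma~\ref{lem:inv} gives convergence.

(ii) Put $K'=1/\re\lambda_k\le K$ and $s(\xi)=\sat(K'\xi)$. Then $K'\lambda_k-1=\ii\omega$ for some real $\omega$. Choose an eigenvector $\bv\in\Hcal$ for $\lambda_k$ with $\re\bv\ne\bm0$. For small $\delta>0$, the curve $\delta\re(e^{\ii\omega t}\bv)$ remains where $s$ is linear, and it solves \eqref{eq:dyn}. It is a nonzero constant or periodic orbit in $\Hcal$, so it stays at positive distance from $\Scal$.
\end{proof}

For normal networks the two parts of the theorem nearly meet. Let $K_{\mathrm{glob}}$ be the supremum of those $K$ for which every trajectory converges to an FSE for every admissible signal.

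\begin{corollary}[Normal Networks]\label{cor:normal}
If the network is normal, then
\begin{equation}\label{eq:hnormal}
h=\max_k\frac{|\lambda_k|+\re\lambda_k}{2(1-\re\lambda_k)} .
\end{equation}
If moreover $\alpha:=\max_k\re\lambda_k>0$, then
\begin{equation}\label{eq:Kglob}
\frac1\alpha-\frac{(1-\alpha)^2}{\alpha(1+\alpha)}\le K_{\mathrm{glob}}\le\frac1\alpha .
\end{equation}
For reversible networks, $(K-1)h<1$ is equivalent to $K\lambda_{N-1}<1$.
\end{corollary}

\begin{proof}
In an orthonormal eigenbasis, $\bm G(\omega)$ is diagonal with entries $\lambda_k/(1-\lambda_k+\ii\omega)$. As $\omega$ varies, $1/(1-\lambda_k+\ii\omega)$ covers, except for the origin, the circle whose center and radius both equal $1/(2(1-\re\lambda_k))$. This proves \eqref{eq:hnormal}.

Since $|\lambda_k|\le1$, we get $1+1/h\ge(3-\alpha)/(1+\alpha)$, which equals the left-hand side of \eqref{eq:Kglob}. Both bounds now follow from Theorem~\ref{thm:global}. In the reversible case, $h=\lambda/(1-\lambda)$ with $\lambda=\max\{\lambda_{N-1},0\}$, and the last claim follows.
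\end{proof}

\begin{remark}[Two Distinct Thresholds]
On a directed cycle, $\re\frac1{1-\lambda_k}=\frac12$ for all $k$. Hence $\gamma=\nu=-1$, and no admissible signal has an NFSE, whatever the value of $K$. Yet $\alpha=\cos(2\pi/N)$, so \eqref{eq:Kglob} gives $K_{\mathrm{glob}}=1+2\pi^2/N^2+O(N^{-4})$. The word ``almost'' in Corollary~\ref{cor:ae} therefore cannot be removed.
\end{remark}

\section{Complexity of the Directed Threshold}\label{sec:hard}

On undirected graphs, one eigenvalue computation decides the threshold. The next theorem shows that the directed problem is hard, even when the two alternatives are far apart.

\begin{theorem}[Hardness of the Threshold]\label{thm:hard}
Fix $\varepsilon\in(0,1)$. Consider strongly connected, unweighted directed graphs without self-loops in which each vertex has equal in-degree and out-degree. It is NP-hard to distinguish between the following cases:
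\begin{enumerate}
\item[(a)] For every $K\ge1+N^{\varepsilon-1}$, the signal $s(\xi)=\sat(K\xi)$ has a locally exponentially stable NFSE.
\item[(b)] For every non-decreasing $s:[-1,1]\to[-1,1]$, Lipschitz or not, all solutions of \eqref{eq:eq} are FSE.
\end{enumerate}
Consequently, approximating $1-\gamma$ within a factor $N^{1-\varepsilon}$ is NP-hard. For every fixed rational $K>1$, deciding whether a rational matrix $\bP$ satisfies $K\gamma(\bP)<1$ is coNP-complete.
\end{theorem}

We reduce from MAX-CUT. Given a simple undirected graph and a positive integer $k$ not exceeding its number of edges, it is NP-complete to decide whether some cut has at least $k$ edges \cite{GJS}. We first encode this question in a signed network.

\begin{lemma}\label{lem:gadget}
From an instance of MAX-CUT one can build, in polynomial time, a matrix $\bW\in\mathbb Z^{M\times M}$ with polynomially bounded entries such that:
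\begin{enumerate}
\item[(i)] If some cut has at least $k$ edges, there is $\bm\sigma\in\{-1,1\}^M$ with $\sigma_a(\bW\bm\sigma)_a\ge1$ for all $a$.
\item[(ii)] Otherwise, for every odd non-decreasing $\psi:\R\to\R$, the system $z_a=\psi((\bW\bz)_a)$, $1\le a\le M$, has only the solution $\bz=\bm0$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Construction.} Take $\bW$ from Lemma~\ref{lem:gadget} and put $R=1+\max_{a,b}|W_{ab}|$. Choose an integer $\ell\ge(4M^3R^2)^{1/\varepsilon}$ of polynomial magnitude. Create $2M$ hubs $(a,\eta)$, with $1\le a\le M$ and $\eta=\pm1$. For each ordered pair of hubs $(a,\eta)$, $(b,\eta')$, equal or not, add
\[
R+\eta\eta'W_{ab}\ge1
\]
directed paths from the first to the second. Each path has $\ell$ arcs and its own new interior vertices.

The graph is strongly connected and has no self-loops or repeated arcs. Hubs have in-degree and out-degree $2MR$, and all other vertices have both degrees equal to $1$. The number of agents is $N=2M+4M^2R(\ell-1)$, so $\ell\le N\le4M^2R\ell$.

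\emph{Equilibria.} Write $s^t$ for the $t$-fold iterate of $s$. The equations \eqref{eq:eq} at interior vertices say that a vertex located $t$ arcs before the terminal hub $q$ of its path has state $s^t(x_q)$. For each hub put $y_q=s^\ell(x_q)$. Let $\bar y$ be the mean of these $2M$ numbers, and let $z_b=(y_{(b,1)}-y_{(b,-1)})/2$. The equations at the hubs become
\begin{align}
x_{(a,\eta)}&=\frac1{2MR}\sum_{b,\eta'}(R+\eta\eta'W_{ab})\,y_{(b,\eta')}\nonumber\\
&=\bar y+\eta\,\frac{(\bW\bz)_a}{MR}.\label{eq:hub}
\end{align}

\emph{No large cut implies (b).} Consider an equilibrium for a non-decreasing $s$. Extend $s^\ell$ by constants outside $[-1,1]$, and define
\[
\psi(\xi)=\frac12\Big[s^\ell\Big(\bar y+\frac{\xi}{MR}\Big)-s^\ell\Big(\bar y-\frac{\xi}{MR}\Big)\Big].
\]
This function is odd and non-decreasing, and \eqref{eq:hub} gives $z_a=\psi((\bW\bz)_a)$. By Lemma~\ref{lem:gadget}, $\bz=\bm0$. All hubs therefore have the state $\bar y$, and $s^\ell(\bar y)=\bar y$. The orbit of a point under a non-decreasing map is monotone, so $s(\bar y)=\bar y$. Hence $\bx=\bar y\one$.

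\emph{A large cut implies (a).} Let $K\ge1+N^{\varepsilon-1}$ and $s(\xi)=\sat(K\xi)$. Then $s^t(\xi)=\sat(K^t\xi)$, and
\[
K^\ell>\ell N^{\varepsilon-1}\ge\frac{N^\varepsilon}{4M^2R}\ge\frac{\ell^\varepsilon}{4M^2R}\ge MR .
\]
With $\bm\sigma$ from Lemma~\ref{lem:gadget}, set $x_{(a,\eta)}=\eta(\bW\bm\sigma)_a/(MR)$, and give the interior vertices the states described above. The state of hub $(a,\eta)$ has sign $\eta\sigma_a$ and modulus in $[1/(MR),1]$. Thus $y_{(a,\eta)}=\eta\sigma_a$, $\bar y=0$ and $\bz=\bm\sigma$. Equation \eqref{eq:hub} holds, and we have an NFSE.

A vertex to which a hub listens has a state of modulus $\min\{1,K^{\ell-1}|x_q|\}>1/K$. Its signal is therefore locally constant. Near the equilibrium, the deviations satisfy $\dot\delta_q=-\delta_q$ at the hubs. At an interior vertex $i$ listening to $j$, they satisfy $|\dot\delta_i+\delta_i|\le K|\delta_j|$. Induction along each path gives
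\[
\max_i|\delta_i(t)|\le C'e^{-t/2}\max_i|\delta_i(0)|
\]
for some $C'$, as long as the state stays in that neighborhood. For small initial deviations it never leaves, which proves (a).

\emph{Consequences.} By Theorem~\ref{thm:exact}, $1-\gamma<N^{\varepsilon-1}$ in case (a), and $1-\gamma\ge1$ in case (b). This proves the approximation claim. For fixed $K>1$, we can enlarge $\ell$ by a constant factor so that $1+N^{\varepsilon-1}\le K$. Deciding whether $K\gamma<1$ is therefore coNP-hard.

Finally, by Lemma~\ref{lem:gamma}, $K\gamma\ge1$ holds exactly when, for some labeling of the agents, there is $\by$ with $y_1-y_N=1$ such that $\by$ and $\bP\by-\by/K$ are both non-increasing. Given the labeling, this is a linear feasibility problem. The labeling is thus a certificate that can be checked in polynomial time, which proves membership in coNP.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

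The sharp condition $K\lambda_{N-1}<1$ is the reversible case of a condition $K\gamma<1$ that is exact on all directed graphs. On strongly connected graphs, the inverse Laplacian bounds $\gamma$, and the bound is attained on directed families for which the usual eigenvalue tests are far off. In general, $\gamma$ is NP-hard to compute.

Our exact threshold concerns equilibria. For the convergence of all trajectories we have a sufficient condition and a necessary one, which agree for reversible networks and nearly agree for normal networks with a small spectral gap. Determining $K_{\mathrm{glob}}$ for a general directed graph, and obtaining convergence rates under the condition of Theorem~\ref{thm:global}, are left open.

\appendix[Proof of Lemma~\ref{lem:gadget}]

The network consists of $n+1$ copies of one feedback loop, whose gain can be positive only if a large cut exists. Each copy stores one sign, and together these signs select the cut that all copies use.

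\emph{Construction.} Let the MAX-CUT instance have vertices $1,\dots,n$. Let $E$ be the set of ordered pairs of adjacent vertices, so that each edge appears twice. Put $\beta=1+1/(6k)$. For each $c\in\{0,\dots,n\}$, the vector $\bz$ has the coordinates
\[
u_c,\qquad v_{ci}^\pm\ \ (1\le i\le n),\qquad w_{cij}^\pm\ \ ((i,j)\in E).
\]
Abbreviate $v_{ci}=(v_{ci}^+-v_{ci}^-)/2$ and $w_{cij}=(w_{cij}^+-w_{cij}^-)/2$. To each coordinate attach a linear form in $\bz$:
\begin{align}
v_{ci}^\pm:&\ \ u_0-u_i\pm(\beta u_c-v_{ci}),\label{eq:fv}\\
w_{cij}^\pm:&\ \ 2u_0-u_i+u_j\pm\big(\beta(v_{ci}-v_{cj})-w_{cij}\big),\label{eq:fw}\\
u_c:&\ \ \textstyle\sum_{(i,j)\in E}w_{cij}-(k-\tfrac12)u_c.\label{eq:fu}
\end{align}
Define $(\bW\bz)_a$ as $12k$ times the form attached to coordinate $a$. Then $\bW$ has polynomial size, and its entries are integers of magnitude $O(k^2)$.

\emph{Proof of (i).} Let $U$ be one side of a cut with $k'\ge k$ edges. Set $u_0=1$. Set $u_i=1$ for $i\in U$, and $u_i=-1$ otherwise. For every $c$, choose the other coordinates as follows.
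\begin{itemize}
\item If $i\in U$, set $v_{ci}^\pm=\pm u_c$. Then $v_{ci}=u_c$, and \eqref{eq:fv} equals $\pm(\beta-1)u_c$.
\item If $i\notin U$, set $v_{ci}^\pm=1$. Then $v_{ci}=0$, and \eqref{eq:fv} is at least $2-\beta$.
\item If $i\in U$ and $j\notin U$, set $w_{cij}^\pm=\pm u_c$. Then $w_{cij}=u_c$, and \eqref{eq:fw} equals $\pm(\beta-1)u_c$.
\item For every other $(i,j)\in E$, set $w_{cij}^\pm=1$. Then $w_{cij}=0$, $2u_0-u_i+u_j\ge2$ and $|v_{ci}-v_{cj}|\le1$. So \eqref{eq:fw} is at least $2-\beta$.
\end{itemize}
Finally, \eqref{eq:fu} equals $(k'-k+\frac12)u_c$. In all cases, the product of a coordinate and its form is at least $1/(6k)$. This sign vector is the required $\bm\sigma$.

\emph{Proof of (ii).} Suppose that every cut has at most $k-1$ edges, and let $\bz$ be a solution. Absorb the factor $12k$ into $\psi$. We use the following observation. If real numbers $p,o,d$ satisfy
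\[
p=\tfrac12\big[\psi(o+(d-p))-\psi(o-(d-p))\big],
\]
then $p(d-p)\ge0$ by monotonicity. Hence $p=\theta d$ for some $\theta\in[0,1]$.

Fix $c$. Applying the observation to \eqref{eq:fv} and then to \eqref{eq:fw} gives numbers $\theta_i,\theta_{ij}\in[0,1]$ with
\begin{equation}\label{eq:gains}
v_{ci}=\theta_i\beta u_c,\qquad w_{cij}=\theta_{ij}\beta^2(\theta_i-\theta_j)u_c .
\end{equation}
Moreover,
\[
\sum_{(i,j)\in E}\theta_{ij}(\theta_i-\theta_j)\le\frac12\sum_{(i,j)\in E}|\theta_i-\theta_j|\le k-1 .
\]
Indeed, the middle expression is convex on $[0,1]^n$, so it is largest at a corner, where it is the size of a cut. Since $\beta^2\le1+1/(2k)$, the form \eqref{eq:fu} equals $\kappa u_c$ with
\[
\kappa\le\beta^2(k-1)-(k-\tfrac12)\le0 .
\]
As $\psi$ is odd and non-decreasing, $u_c^2=u_c\psi(\kappa u_c)\le0$. Thus $u_c=0$ for every $c$. By \eqref{eq:gains}, all $v_{ci}$ and $w_{cij}$ vanish too. All the forms \eqref{eq:fv}--\eqref{eq:fu} are then zero, and every coordinate of $\bz$ equals $\psi(0)=0$. \hfill$\square$

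\end{document}
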